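\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\P{{\mathbb P}}
\def\E{{\bf E}}
\def\Z{{\mathbb Z}}
\def\Var{{\rm Var}}
\title{Multi-stage sampling plans for bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A multi-stage sampling plan rejects $H_0:\E(T)\ge\mu$ at the first stage $k$ at which the sum of the first $n_k$ observations is at most an integer $a_k$. Let $\alpha$ be its size for Bernoulli observations. We prove that if $\alpha\le(1-\mu)/8$, its size is at most $\alpha$ for all independent observations with values in $\{0\}\cup[\mu,1]$ and means at least $\mu$. The number of stages and the shape of the boundary are arbitrary. Values between $0$ and $\mu$ can be admitted by rounding them at random to $0$ or $\mu$. If the stages have Poisson sizes, all values in $[0,1]$ are allowed, and the Poisson process is the exact worst case at levels up to $0.12$. In that setting a gamma process gives a bound for fractional $a_k$.

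The proofs rest on a sequential version of the theorem of Vlassis and Thomas for values in $\{0\}\cup[\mu,1]$. For such values it also yields a group sequential test that is valid at all sample sizes and has the limiting power of the normal test with known variance.
\end{abstract}

\emph{Mathematics Subject Classification:} Primary 62L10; Secondary 60E15, 60G50, 62G10

\emph{Keywords:} Boundary crossing, acceptance sampling, audit sampling, hypothesis on mean, Gaffke's test, Ehrhard's inequality, error spending.

\section{Introduction}

Our starting point is the paper of Hendriks \cite{He}, who constructs test supermartingales for $H_0:\E(T)\ge\mu$, where $0\le T\le1$, so that an auditor can keep sampling without losing control of the significance level. He contrasts these tests with audit practice. There, tables based on the distribution of a count are applied to a sum of fractional errors, and an inconclusive sample leads to further evidence being collected. He leaves the properties of that practice undecided.

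We study the mathematical question behind it. A \emph{plan} is a finite or infinite sequence of sample sizes $n_1<n_2<\cdots$ with acceptance numbers $a_k\ge0$. With $S_n=T_1+\cdots+T_n$, its \emph{risk} is
\[
\P\{\exists k:S_{n_k}\le a_k\}.
\]
For independent Bernoulli variables with mean $\mu$ the risk is found by a simple recursion, and we call it the \emph{Bernoulli risk}. Is it also the largest risk when fractional values occur?

For one stage, questions of this kind go back to Hoeffding \cite{Ho}. Meester \cite{Me} describes their history in auditing, and Bentkus \cite{B} proved the binomial bound up to a factor $e$. Vlassis and Thomas \cite{VT} recently proved the validity of Gaffke's test \cite{G}, which is the exact binomial test on Bernoulli data. See \cite{MRSWW,ZD} for further results at a fixed sample size.

For several stages the available tools are martingale inequalities and betting strategies \cite{He,HRMS,WSR,MR}. These remain valid when only the conditional means are controlled, and in that larger model the Bernoulli risk can be exceeded (Remark \ref{dependent}). Storopoli \cite{St} found the sharp bounds for adapted sequences, for indicators with a general boundary and for values in $[0,1]$ with a constant threshold. They can approach twice the Poisson value. An exact comparison for general plans must therefore use independence.

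We prove the following results, each for an arbitrary number of stages.
\begin{itemize}
\item For independent variables with values in $\{0\}\cup[\mu,1]$ and means at least $\mu$, and for integer $a_k$, the Bernoulli risk is the largest risk whenever it is at most $(1-\mu)/8$ (Theorem \ref{main}).
\item If the stages have Poisson sizes, the corresponding statement holds for all values in $[0,1]$, at risks up to $0.12$. A gamma process bounds the risk for fractional $a_k$ in the same range (Theorem \ref{poisson}).
\item For values in $\{0\}\cup[\mu,1]$, Gaffke's test has a valid group sequential version with any error spending sequence. Its limiting power is that of the normal test of Lan and DeMets \cite{LD} (Theorem \ref{spending}).
\end{itemize}
We do not know whether values in $(0,\mu)$ can be admitted without rounding when there are several stages of fixed size.

The main step shows that the probability in question is bounded by a mixture of crossing probabilities of random walks with geometric steps. It uses an idea of \cite{VT}: insert the observations one at a time at a random place in a chain, and use log-concavity to see that the mixing weights are nonnegative. The new point is that the insertion can be done exactly, behind the part of the chain that decided the earlier stages.

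\medskip\noindent\textbf{Example:}
In monetary unit sampling an item is drawn with probability proportional to its book value. Its \emph{taint} $T$ is the fraction of that value which is overstated, so $\E(T)$ is the overstated fraction of the whole report. To reject $H_0$ is to \emph{accept} the report. One could obtain the Bernoulli risk by replacing every taint by a coin toss with success probability $T$. That folklore device discards the advantage of a small variance. Our results concern the sum of the taints themselves.

\medskip
Throughout, $0<\mu<1$ and $\Phi$ is the standard normal distribution function. We will refer to the condition
\begin{equation}\tag{A}
T_1,T_2,\ldots\text{ are independent},\quad T_i\in\{0\}\cup[\mu,1],\quad \E(T_i)\ge\mu .
\end{equation}
Section \ref{queues} contains the reduction to geometric walks, and Section \ref{convexity} a convexity property of their crossing probabilities. Sections \ref{fixed} and \ref{random} treat fixed and Poisson sample sizes. Section \ref{variance} gives the group sequential test. In Section \ref{audit} we return to auditing.

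\section{Queues of taints}\label{queues}

For $\mu\le x\le1$, let $G(x)$ be geometric on $\{1,2,\ldots\}$ with success probability $\mu/x$. For $0\le x<\mu$, a case needed only in Section \ref{fixed}, let $G(x)$ be Bernoulli with mean $x/\mu$. With $u=(z^{-1}-1)/\mu$, the generating function $\varphi_x=\E(z^{G(x)})$ is
\begin{equation}\label{pgf}
\varphi_x=\frac1{1+xu}\quad(x\ge\mu),\qquad \varphi_x=1-xuz\quad(x\le\mu).
\end{equation}

A \emph{queue} is a sequence $x=(x_1,x_2,\ldots)$ in $[\mu,1]$. Put $x_0=1$, take independent $G_j$ distributed as $G(x_j)$, and define
\[
s_j=x_1+\cdots+x_j,\qquad W_j=G_1+\cdots+G_j,\qquad Z_j=G_0+W_j,\qquad Z_{-1}=0 .
\]
We say that the entry $x_j$ \emph{arrives} at time $W_j$. So in a queue the order of the nonzero taints is fixed, and only their arrival times are random.

A \emph{stopping index} is a measurable function $r$ from queues to $\{0,1,\ldots\}$ such that $r(y)=r(x)$ whenever $y$ agrees with $x$ in the first $r(x)$ places. Fix $n_1<\cdots<n_K$ and stopping indices $r_1,\ldots,r_K$. The sample \emph{contains} the queue $x$ if, for every $k$, the entries $x_1,\ldots,x_{r_k(x)}$ occur with their multiplicities among $T_1,\ldots,T_{n_k}$.

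\begin{theorem}\label{reduction}
Under condition {\rm(A)},
\begin{align*}
\P\{\text{the sample contains no queue}\}
&\le\sup_x\P\{\exists k:W_{r_k(x)}>n_k\}\\
&\le\sup_x\P\{\exists k:Z_{r_k(x)-1}>n_k\}.
\end{align*}
If all nonzero taints lie in a set $V$, it suffices to take queues with entries in $V\cup\{1\}$.
\end{theorem}

The proof uses two lemmas. The first says that a queue followed by one independent observation is a mixture of queues, even after the earlier stages have removed some paths.

\begin{lemma}[Insertion]\label{insertion}
Let $x$ be a queue, $n\ge0$, $h\in[\mu,1]$ and $q=1-\mu/h$. Let $A=\{W_j\le b_j\text{ for all }j\le r\}$ be an event of positive probability on which $W_r\le n$. For $r\le\rho\le n$, form the queue $x^\rho$ by inserting $h$ behind the first $\rho$ entries. In $x^\rho$, let $J_\rho$ count the old entries that have arrived by time $n+1$, and let $I_\rho$ indicate whether the new entry has. There is a probability distribution $\pi$ on $\{r,\ldots,n\}$ such that, for all $j$ and for $i=0,1$,
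\begin{equation}\label{mixture}
\sum_\rho\pi(\rho)\P\{A,J_\rho=j,I_\rho=i\}
=q^{1-i}(1-q)^i\,\P\{A,W_j\le n<W_{j+1}\}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides vanish unless $r\le j\le n$. For $j\ge r$, and with $G(h)$ independent of the $W_j$, put
\begin{gather*}
f_j(t)=\P\{A,W_j=t\},\qquad F_j(t)=\P\{A,W_j\le t\},\\
D_j(t)=\P\{A,W_j\le t<W_j+G(h)\}=\sum_{s\le t}f_j(s)q^{t-s}.
\end{gather*}
Then $D_j(n+1)=f_j(n+1)+qD_j(n)$. By (\ref{pgf}), for $y\ge\mu$,
\[
1-\varphi_y=(1-\varphi_h)+(y/h-1)\varphi_y(1-\varphi_h).
\]
Taking $y=x_{j+1}$ gives
\begin{equation}\label{difference}
F_j-F_{j+1}=D_j+(x_{j+1}/h-1)D_{j+1}.
\end{equation}

We claim that there are numbers $1=w_r\ge\cdots\ge w_{n+1}=0$ with
\begin{equation}\label{weights}
w_jD_j(n+1)=qD_j(n).
\end{equation}
Note that $f_r(n+1)=0$. If $q=0$, take $w_j=0$ for all $j>r$. If $q>0$, then $D_j(n+1)>0$ for $j\le n+1$, because $f_j(j)>0$. So (\ref{weights}) defines $w_j$, with $w_r=1$ and $w_{n+1}=0$. Each $f_j$ arises from a point mass by geometric convolutions and truncations to half-lines. It is therefore log-concave without internal zeros, and
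\[
f_j(t-s)f_j(n+1)\le f_j(t)f_j(n+1-s)\qquad(t\le n,\ s\ge1).
\]
Average over $s$ with the law of $G_{j+1}$, and sum over $t\le n$ with weights $q^{n-t}$. This gives $D_{j+1}(n)f_j(n+1)\le D_j(n)f_{j+1}(n+1)$, which is $w_{j+1}\le w_j$.

Put $\pi(\rho)=w_\rho-w_{\rho+1}$. The event $\{A,J_\rho\ge j\}$ has probability $F_j(n+1)$ if $\rho\ge j$, and $F_j(n+1)-D_j(n+1)$ otherwise. Its probability in the mixture is
\[
F_j(n+1)-(1-w_j)D_j(n+1)=F_j(n+1)-f_j(n+1)=F_j(n).
\]
So (\ref{mixture}) holds after summing over $i$. For $i=0$ its left side is
\[
w_{j+1}(F_j-F_{j+1})(n+1)+(w_j-w_{j+1})D_j(n+1).
\]
By (\ref{difference}) and (\ref{weights}) this equals
\[
w_jD_j(n+1)+(x_{j+1}/h-1)w_{j+1}D_{j+1}(n+1)=q\,(F_j-F_{j+1})(n).\qedhere
\]
\end{proof}

\begin{lemma}[Exchange]\label{exchange}
Suppose a walk with independent steps has a step $G(x)$ followed by a step $G(y)$, where $x<y$ and $y\ge\mu$. Exchanging these steps does not decrease the probability of exceeding a given boundary.
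\end{lemma}

\begin{proof}
Only the position between the two steps changes. If $x\le\mu$, then $G(x)\le1\le G(y)$. Otherwise, condition on $G(x)+G(y)=t$. On $\{1,\ldots,t-1\}$ the conditional mass function of $G(x)$ is decreasing and that of $G(y)$ is increasing. So $G(y)$ is conditionally the stochastically larger one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{reduction}]
Replacing taints by zero at random can only destroy containment, so we may assume $\E(T_i)=\mu$. The law of $T_i$ is then a mixture of the laws on $\{0,h\}$ with mean $\mu$, with mixing distribution $h\,\P\{T_i\in dh\}/\mu$. By conditioning we may assume $T_i\in\{0,h_i\}$ with fixed $h_i\in[\mu,1]$.

Let $A_n(x)$ be the event that $W_{r_k(x)}\le n_k$ for all $k$ with $n_k\le n$. Using only $T_1,\ldots,T_n$ and auxiliary randomness, we construct an event $B_n$ and, on $B_n$, a queue $X^n$ and a count $J^n$. They will have two properties.
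\begin{itemize}
\item[(i)] On $B_n$, the nonzero values among $T_1,\ldots,T_n$ are the first $J^n$ entries of $X^n$ in some order, and $X^n$ meets the containment requirement at all $n_k\le n$.
\item[(ii)] For some finitely supported probability distribution $\pi_n$ on queues,
\[
\P\{B_n,X^n=x,J^n=j\}=\pi_n(x)\P\{A_n(x),W_j\le n<W_{j+1}\}.
\]
\end{itemize}
Start with the sure event $B_0$, $X^0=(1,1,\ldots)$ and $J^0=0$.

For the step to $n+1$, fix $x$. If $\P(A_n(x))=0$, carry its weight over unchanged. Otherwise apply Lemma \ref{insertion} with $A=A_n(x)$, $h=h_{n+1}$ and $r=\max\{r_k(x):n_k\le n\}$, where an empty maximum is $0$. Since $T_{n+1}$ is independent of the past, the law of $(J^n,1_{\{T_{n+1}\ne0\}})$ on $B_n\cap\{X^n=x\}$ is $\pi_n(x)$ times (\ref{mixture}). Draw $\rho$ from its conditional distribution in the mixture, given $A$ and this pair. Put
\[
X^{n+1}=x^\rho,\qquad J^{n+1}=J^n+1_{\{T_{n+1}\ne0\}},
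\]
and give $x^\rho$ the weight $\pi_n(x)\pi(\rho)$, adding the weights of equal queues. As $\rho\ge r$, the stopping indices of the earlier stages and the entries up to them are unchanged. If $n+1=n_k$, let $B_{n+1}=B_n\cap\{J^{n+1}\ge r_k(X^{n+1})\}$. Otherwise let $B_{n+1}=B_n$. Then (i) and (ii) hold at $n+1$.

At $n=n_K$ the sample contains a queue on $B_n$, and $\P(B_n)=\sum_x\pi_n(x)\P(A_n(x))$. This proves the first inequality. For the second, fix $x$ and the indices $r_k(x)$. Insert a step $G(1)$ behind all these indices, and move it to the front by Lemma \ref{exchange}.
\end{proof}

\begin{corollary}\label{planbound}
For a finite plan with real $a_k\ge0$, put $b(s)=\min\{n_k:a_k\ge s\}$, with $\min\emptyset=\infty$. Under {\rm(A)} the risk is at most $\sup_xR(x)$, where
\[
R(x)=\P\{\exists j\ge0:Z_j>b(s_j)\}.
\]
\end{corollary}

\begin{proof}
Take $r_k(x)=\min\{j:s_j>a_k\}$. A sample that contains a queue has $S_{n_k}>a_k$ for every $k$.
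\end{proof}

\section{Convexity of crossing probabilities}\label{convexity}

We will show that spreading out a step of the walk increases a small crossing probability. In this section a \emph{geometric step} is an integer constant plus a variable with mass function $(1-q)q^t$, $t=0,1,\ldots$, where $0\le q<1$. We write $\Delta^2f(t)=f(t-1)-2f(t)+f(t+1)$.

The first lemma is a lattice analogue of a consequence of Ehrhard's inequality \cite{E}. Let $\mathcal C$ be the class of integer random variables, bounded below, whose distribution function $P$ satisfies
\begin{equation}\label{concave}
P(z+1)\le\Phi\big(2\Phi^{-1}(P(z))-\Phi^{-1}(P(z-1))\big)
\end{equation}
at every $z\in\Z$ with $P(z-1)>0$ and $P(z)<1$.

\begin{lemma}\label{lattice}
The class $\mathcal C$ contains the integer constants. It is closed under taking the maximum with an integer and under adding an independent geometric step. For a member of $\mathcal C$, $P(0)\ge\frac12$ implies $\Delta^2P(0)\le0$.
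\end{lemma}

\begin{proof}
The assertions about constants, maxima and integer shifts are immediate. The last assertion is trivial if $P(-1)=0$ or $P(0)=1$. Otherwise it follows from (\ref{concave}), since $\Phi(t-\beta)+\Phi(t+\beta)\le2\Phi(t)$ for $t\ge0$.

It remains to prove (\ref{concave}) for the convolution $Q$, which satisfies
\[
Q(z)=(1-q)P(z)+qQ(z-1),\qquad 0<q<1.
\]
We use induction on $z$. Suppose $Q(z-1)>0$, and write $Q(z)=\Phi(v)$ and $Q(z-1)=\Phi(v-\beta)$, with $\beta>0$. Then $Q(z-2)\le\Phi(v-2\beta)$, either by the induction hypothesis or because $Q(z-2)=0$. Put
\[
\psi(t)=\frac{\Phi(t)-q\Phi(t-\beta)}{1-q}>0,\qquad
\psi'(t)=\Phi'(t)\,\frac{1-qe^{\beta t-\beta^2/2}}{1-q}.
\]
We have $P(z)=\psi(v)$ and $P(z-1)\ge\psi(v-\beta)$. The desired inequality $Q(z+1)\le\Phi(v+\beta)$ is equivalent to $P(z+1)\le\psi(v+\beta)$.

The function $\psi$ first increases and then decreases to $1$. So once it has reached $1$ it stays at least $1$. This settles the case $P(z)=1$.

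If $P(z)<1$, let $\ell$ be the affine function with $\Phi(\ell(v-\beta))=P(z-1)$ and $\Phi(\ell(v))=P(z)$. Its slope is positive, since otherwise (\ref{concave}) would keep $P$ constant from $z$ on. Put $d=\psi-\Phi\circ\ell$. By (\ref{concave}) it suffices to show $d(v+\beta)\ge0$.

We know that $d(\pm\infty)=0$, that $d(v-\beta)\le0=d(v)$, and that $d(t)>0$ for large $t$. If $d(v+\beta)<0$, then $d$ has at least four critical points: a minimum on each side of $v$, a maximum between these, and a maximum to the right of both. But $d'(t)=0$ says that $\log(1-qe^{\beta t-\beta^2/2})$ equals a fixed polynomial of degree at most two. The logarithm has negative third derivative on the half-line where it is defined. By Rolle's theorem there are at most three solutions, a contradiction.
\end{proof}

Lemma \ref{lattice} controls a shift of the whole walk. The next lemma controls a shift that begins after some stages have passed.

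\begin{lemma}\label{convex}
Let $Z_0,\ldots,Z_J$ be the partial sums of independent geometric steps, let $b_j\in\Z\cup\{\infty\}$, and fix $i\le J$. Put
\[
H(v)=\P\{\exists j:Z_j+v1_{\{j\ge i\}}>b_j\}.
\]
If $H(0)\le\frac12$, then $\Delta^2H(0)\ge0$.
\end{lemma}

\begin{proof}
Call a bounded, nonnegative, nonincreasing function a \emph{weight}. If $w$ is a weight, then $\E(w(Z_{j-1})\mid Z_j)$ is a weight evaluated at $Z_j$. For a constant step this is clear. For a step with minimum $c$ and ratio $q>0$, the law of $Z_{j-1}$ given $Z_j=t$ is proportional to $\P\{Z_{j-1}=z\}q^{-z}$ on $z\le t-c$, and so increases stochastically with $t$.

Let $U_j(z)=\P\{\exists l\ge j:z+Z_l-Z_j>b_l\}$, and define $V_j(z)$ in the same way with $l>j$. We prove by backward induction that
\begin{equation}\label{invariant}
\E\big(w(Z_j)\,\Delta^2f(Z_j)\big)\ge0\quad\text{for every weight }w,
\end{equation}
both for $f=V_j$ and for $f=U_j$. It is enough to check $w=1_{(-\infty,c]}$ with $c\in\Z\cup\{\infty\}$. The induction starts with $V_J=0$.

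Suppose (\ref{invariant}) holds for $V_j$. If $b_j=\infty$, then $U_j=V_j$. Otherwise $U_j=V_j$ up to $b_j$, and $U_j=1$ beyond it. Hence $\Delta^2U_j(z)\ge\Delta^2V_j(z)$ for $z\le b_j$, which handles $c\le b_j$. Also $\Delta^2U_j(z)=0$ for $z\ge b_j+2$. So for $c>b_j$ the expectation in (\ref{invariant}) is
\[
\E(\Delta^2U_j(Z_j))=-\Delta^2P(0),
\]
where $P$ is the distribution function of $\max_{l\ge j}(Z_l-b_l)$. This maximum is built from a constant, working backwards, by the operations in Lemma \ref{lattice}. Moreover $P(0)\ge1-H(0)\ge\frac12$. That lemma therefore gives (\ref{invariant}) for $U_j$. Next,
\[
\E\big(w(Z_{j-1})\Delta^2V_{j-1}(Z_{j-1})\big)=\E\big(w(Z_{j-1})\Delta^2U_j(Z_j)\big)\ge0,
\]
by conditioning on $Z_j$. This completes the induction.

Finally, $\Delta^2H(0)=\E(w(Z_i)\Delta^2U_i(Z_i))$, where $w(Z_i)$ is the conditional probability, given $Z_i$, of no crossing before $i$. By the Markov property and repeated use of the first paragraph, $w$ is a weight.
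\end{proof}

\section{Plans with fixed sample sizes}\label{fixed}

\begin{theorem}\label{main}
Consider a finite or infinite plan with integer acceptance numbers and Bernoulli risk $\alpha\le(1-\mu)/8$. Let $T_1,T_2,\ldots$ be independent, with values in $\{0\}\cup[\mu,1]$ and means at least $\mu$. Then
\[
\P\{\exists k:T_1+\cdots+T_{n_k}\le a_k\}\le\alpha .
\]
\end{theorem}

The bound is attained by Bernoulli variables. We prove it by deforming a queue into $(1,1,\ldots)$, moving mass from a smaller entry to a larger one. For the tail of a single weighted sum of gamma variables, such transfers were used by Bock, Diaconis, Huffer and Perlman \cite{BDHP}.

\begin{lemma}[Transfer]\label{transfer}
Let $b_j\in\Z\cup\{\infty\}$ be finite for finitely many $j$. Let $i\ge1$, $x_0=1$, $x_j\in[\mu,1]$ for $j\ne i+1$, and $0\le x_{i+1}\le x_i$. Let $R_\varepsilon$ be the probability of $\{\exists j:Z_j>b_j\}$ when $(x_i,x_{i+1})$ is replaced by $(x_i+\varepsilon,x_{i+1}-\varepsilon)$. With $\theta=0.13(1-\mu)$, the function $\min(R_\varepsilon,\theta)$ is nondecreasing for $0\le\varepsilon\le\min(1-x_i,x_{i+1})$.
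\end{lemma}

\begin{proof}
Write $x\ge y$ for the two current entries. The function $R_\varepsilon$ is continuous, and differentiable in the interior except possibly where $y=\mu$. We show that its derivative is nonnegative when $R_\varepsilon\le\theta$. Primes on random variables denote independent copies.

\emph{The derivative.} Let $\chi(g,g')$ be the crossing probability given $G_i=g$ and $G_{i+1}=g'$. By (\ref{pgf}), $\partial_x\varphi_x=\varphi_x(\varphi_x-1)/x$. So the partial derivative with respect to $x$ is
\begin{multline*}
x^{-1}\E\big(\chi(G_i+G_i',G_{i+1})-\chi(G_i,G_{i+1})\big)\\
\ge x^{-1}\E\big(\chi(G_i,G_{i+1}+G_i')-\chi(G_i,G_{i+1})\big).
\end{multline*}
The inequality holds because postponing a positive increment lowers the path. Thus $dR_\varepsilon/d\varepsilon$ is at least the integral of $\E(\chi(G_i,\cdot))$ against the signed measure with generating function
\[
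-u\varphi_x\varphi_y-\partial_y\varphi_y=
\begin{cases}
(x-y)\,u^2\varphi_x\varphi_y^2,&y>\mu,\\
(x+y-\mu)\,u^2z\,\varphi_x,&y<\mu.
\end{cases}
\]
Since $\mu^2u^2=z^{-1}(z^{-1}-2+z)$, this integral is a nonnegative multiple of $\Delta^2H(0)$, where $H(v)=\E(\chi(G_i,\zeta+v))$ and
\[
\zeta=G_{i+1}+G_i'+G_{i+1}'-1\quad(y>\mu),\qquad \zeta=G_i'\quad(y<\mu).
\]
Split $\zeta$ into geometric steps, with infinite boundary between them. By Lemma \ref{convex} it remains to show $H(0)\le\frac12$.

\emph{The bound on $H(0)$.} Let $A$ be the event of a crossing at some $j\le i$, and $B$ that of a crossing at some $j>i$. Let $B^+$ and $B^*$ be the versions of $B$ in which $G_{i+1}$ is replaced by $G_{i+1}+1$ and by $\zeta$. Since $\P\{G_0>t-1\}\le\P\{G_0>t\}/(1-\mu)$ for all $t$, we have $\P(B^+)\le\P(B)/(1-\mu)$.

The identity $\varphi_1=\varphi_x\,(x+(1-x)\varphi_1)$ lets us write $G_0$ as a copy $G''$ of $G(x)$ plus an independent remainder. If $W$ is a sum of $r$ independent geometric variables on $\{1,2,\ldots\}$ with success probability $p$, and $G'$ is one more, then
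\[
\P\{W+G'-1=t\}=(pt/r)\,\P\{W=t\}.
\]
Apply this to $G''+G_i$ and, if $y>\mu$, to $G_{i+1}$. The event $B^+$ depends on $G''$ and $G_i$ only through their sum, so
\[
\P(B^*)\le\E(L1_{B^+}),\qquad L=\frac{\mu(G''+G_i)}{2x}\cdot\frac{\mu G_{i+1}}y ,
\]
where the second factor is omitted if $y<\mu$.

A sum of $G(x)$ independent exponential variables with mean $\mu/x$ is standard exponential. Hence $L$ is a conditional expectation of $(E_1+E_2)E_3/2$, with independent standard exponential $E_1,E_2,E_3$. By Jensen's inequality,
\[
\E\big((L-2)^+\big)\le\frac12\int_0^\infty t^2e^{-t-4/t}\,dt=8K_3(4)=0.2390\ldots,
\]
where $K_3$ is the modified Bessel function. So $\P(B^*)\le2\P(B^+)+0.24$. As $B\subset B^*$,
\[
H(0)\le\P(A\setminus B)+\P(B^*)\le\frac{2R_\varepsilon}{1-\mu}+0.24\le\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By monotone convergence we may assume that the plan is finite. Put $a=\max_ka_k$. We use $b$ and $R$ from Corollary \ref{planbound}, now also for sequences with an entry below $\mu$. If $x_1=\cdots=x_a=1$ and $x_{a+1}>0$, then $R(x)=\alpha$. Indeed, for $j\le a$ the variable $Z_j$ is then the time of success number $j+1$ in Bernoulli trials.

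Start from any queue. We maintain the form
\[
x_1=\cdots=x_{i-1}=1,\qquad 0<x_i<1,\qquad x_j\ge\mu\quad(j>i).
\]
If $x_i<x_{i+1}$, exchange them. Then transfer mass from $x_{i+1}$ to $x_i$ until $x_i=1$ or $x_{i+1}=0$. Delete $x_{i+1}$ if it has become zero.

During the exchange and the transfer, $s_i$ stays in $(i-1,i]$ and the other partial sums are fixed. Since the $a_k$ are integers, $b$ is constant on $(i-1,i]$. So the boundary does not change, and by Lemmas \ref{exchange} and \ref{transfer} the value $\min(R,\theta)$ does not decrease. The deletion does not affect $R$.

Each round either makes $x_i=1$ or increases it by at least $\mu$. After finitely many rounds the first $a$ entries equal $1$. The original queue therefore has $\min(R(x),\theta)\le\alpha<\theta$, that is, $R(x)\le\alpha$. Now apply Corollary \ref{planbound}.
\end{proof}

\begin{corollary}\label{rounding}
Let the $T_i$ be independent with values in $[0,1]$ and means at least $\mu$. Replace each value $T_i\in(0,\mu)$, independently, by $\mu$ with probability $T_i/\mu$ and by $0$ otherwise. A plan as in Theorem \ref{main}, applied to the new values, has risk at most $\alpha$. The same holds if every such value is replaced by $\mu$.
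\end{corollary}

\begin{proof}
In both cases the new values satisfy (A).
\end{proof}

The random rounding preserves the mean and adds at most $\mu^2/4$ to the variance.

\begin{remark}\label{dependent}
Some restriction on $\alpha$ is necessary: a plan with $a_1\ge n_1\mu$ always accepts the constant taint $\mu$.

Independence is necessary too. For $\mu=0.05$ the plan $n_1=93$, $a_1=1$ has Bernoulli risk $0.04998$. Modify a Bernoulli sample by making the last $20$ taints equal to $\mu$ whenever the first $73$ are zero. All conditional means are still $\mu$, but the risk is $0.0562$. The test supermartingales of \cite{He} remain valid for this sequence. So none of them, at level $0.05$, accepts whenever this plan does.
\end{remark}

\section{Plans with Poisson sample sizes}\label{random}

If a stage consists of a Poisson number of independent, identically distributed taints, its total is compound Poisson. No restriction on small taints is then needed. Let $\Gamma$ be the standard gamma process. It has independent increments, and $\Gamma(t)$ has the gamma distribution with shape $t$ and scale $1$.

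\begin{theorem}\label{poisson}
Let $0=m_0<m_1<\cdots$ and real $a_k\ge0$ be given, for finitely or infinitely many $k$, such that
\[
\alpha=\P\{\exists k:\Gamma(1+a_k)>m_k\}\le0.12 .
\]
Let $C_1,C_2,\ldots$ be independent compound Poisson variables with jumps in $[0,1]$ and $\E(C_k)\ge m_k-m_{k-1}$. Then
\[
\P\{\exists k:C_1+\cdots+C_k\le a_k\}\le\alpha .
\]
For integer $a_k$, equality holds when $C_k$ is Poisson with mean $m_k-m_{k-1}$.
\end{theorem}

We use Ehrhard's inequality \cite{E}. For the standard Gaussian measure $\gamma$ on $\mathbb R^d$ and convex sets $A,B$ with measures in $(0,1)$, it states that
\[
2\Phi^{-1}\big(\gamma(\tfrac12A+\tfrac12B)\big)\ge\Phi^{-1}(\gamma(A))+\Phi^{-1}(\gamma(B)).
\]
Its application to exponential variables, viewed as convex functions of normal ones, follows Paouris and Valettas \cite{PV}.

\begin{proof}
The case of equality holds because $\Gamma(1),\Gamma(2),\ldots$ are the arrival times of a unit Poisson process. For the inequality we may assume that there are finitely many stages.

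\emph{Reduction to queues.} Round the jumps down to a fine grid. This does not decrease the risk, and it lowers the means by an arbitrarily small proportion. Since $\alpha$ is continuous in the $m_k$, it suffices to treat jumps in a finite set $V\subset(0,1]$, under the weaker assumption $\alpha<0.121$. By thinning we may assume $\E(C_k)=m_k-m_{k-1}$.

Let $\lambda_{k,v}$ be the expected number of jumps of size $v$ in stage $k$. For small $\mu$, put $n_k=\lfloor m_k/\mu\rfloor$. For $n_{k-1}<i\le n_k$, let $T_i=v$ with probability $\mu\lambda_{k,v}/(m_k-m_{k-1})$, and let $T_i=0$ otherwise. Taken independently, these variables satisfy (A). As $\mu\downarrow0$, the counts of each value in each stage converge in total variation to the Poisson counts.

In Corollary \ref{planbound} only finitely many initial segments of queues in $V\cup\{1\}$ matter. Also $\mu G(x)$ converges in law to an exponential variable with mean $x$. So the risk is at most the maximum, over these segments $x_1,\ldots,x_J$, of
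\begin{equation}\label{expwalk}
R=\P\{\exists j\in\{0,\ldots,J\}:E_0+Y_1+\cdots+Y_j>t_j\}.
\end{equation}
Here $t_j=\min\{m_k:a_k\ge s_j\}$, $Y_j=x_jE_j$, and the $E_j$ are independent standard exponential variables.

\emph{Interpolation.} Let $Y_j$ be gamma with shape $x_j/c_j$ and scale $c_j$. Increase the $c_j$, one at a time, from $x_j$ to $1$. At the end the partial sums in (\ref{expwalk}) have the joint law of the $\Gamma(1+s_j)$, so that $R\le\alpha$. It suffices to show that $\min(R,0.121)$ does not decrease on the way.

Fix $i$, and write $x=x_i$, $c=c_i$. Let $\chi(y)$ be the probability (\ref{expwalk}) with $Y_i$ replaced by $y\in\mathbb R$. For imaginary $s$,
\[
\frac{\partial}{\partial c}\log\E(e^{sY_i})
=\frac{\partial}{\partial c}\Big(-\frac xc\log(1-cs)\Big)
=xs^2\int_0^1\frac{1-t}{(1-cs)(1-tcs)}\,dt .
\]
Consequently $R$ is absolutely continuous in $c$, with
\[
\frac{\partial R}{\partial c}=\frac x2H''(0),\qquad H(v)=\E\big(\chi(Y_i+cE+cUE'+v)\big).
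\]
Here $E,E'$ are standard exponential, $U$ has density $2(1-t)$ on $[0,1]$, and all variables are independent. For smooth $\chi$ this is the preceding identity. Our $\chi$ is bounded and $1$-Lipschitz, because $E_0$ has density at most $1$. Smoothing by $cE$ and $Y_i$ makes $H$ twice continuously differentiable, with $|H''|\le2/x$. So the integrated identity extends to $\chi$ by mollification.

\emph{The sign of $H''(0)$.} All the shapes $x_j/c_j$ are at most $1$. Hence each of $E_0$, $Y_j$, $cE$ and $cUE'$ is a scale mixture of exponential variables and has a log-convex survival function. Such a variable is a convex increasing function of a standard exponential variable. That in turn is the convex function $-\log(1-\Phi(\cdot))$ of a standard normal variable.

In these normal coordinates, the condition for no crossing is jointly convex in the coordinates and $v$. By Ehrhard's inequality, $\Phi^{-1}(1-H(v))$ is concave. Since $\Phi$ is increasing and concave on $[0,\infty)$, we get $H''(0)\ge0$ if $H(0)<\frac12$.

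To check this condition, put $M=\max_j(Y_1+\cdots+Y_j-t_j)$ and $p=\min(1,e^M)$, so that $R=\E(p)$. The density of $E_0+E$ is at most $1/e$, and $\E(UE')=1/3$. By Jensen's inequality,
\begin{align*}
H(0)&\le\P\{E_0+E+UE'+M>0\}\\
&\le\E\big(p(1-\log p)\big)+\frac1{3e}\le R(1-\log R)+\frac1{3e}.
\end{align*}
For $R\le0.121$ this is less than $0.4992$.
\end{proof}

\section{A test that depends on the variance}\label{variance}

A plan compares the sum of the taints with a boundary chosen in advance. Theorem \ref{reduction} also permits boundaries that depend on the sizes of the taints.

Fix $n_1<\cdots<n_K$ and levels $0<\alpha_1<\cdots<\alpha_K<1$. For a queue $x$, put $r_0=0$ and define recursively
\begin{gather*}
p_k(r)=\P\{Z_r>n_k\text{ or }\exists l<k:Z_{r_l-1}>n_l\},\\
r_k=\min\{r\ge r_{k-1}:p_k(r)>\alpha_k\}.
\end{gather*}
Then $r_k\le n_k$, and each $r_k$ is a stopping index. The \emph{spending test} accepts at the first stage $k$ at which the sample contains no queue with respect to $r_1,\ldots,r_k$. This is a finite search over orderings of the observed taints. We do not address its computational cost.

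On Bernoulli data this is the exact binomial error spending plan. For $K=1$ it is Gaffke's test. To see this, regard $G(x)-1$ as the number of points of a Poisson process of rate $1/\mu$ in an interval of exponential length with mean $x-\mu$. If the queue starts with all $J$ nonzero taints, then
\[
p_1(J)=\P\Big\{(1-\mu)E_0+\sum_{i\le n_1}(T_i-\mu)E_i\ge0\Big\},
\]
with the taints held fixed. This is Gaffke's $p$-value.

\begin{theorem}\label{spending}
{\rm(a)} Under {\rm(A)}, the spending test accepts by stage $k$ with probability at most $\alpha_k$.

{\rm(b)} Let $N\to\infty$ with $K$, $\mu$ and the $\alpha_k$ fixed, and $n_k/N\to\tau_k$, where $0<\tau_1<\cdots<\tau_K$. For each $N$, let the taints be independent and identically distributed on $\{0\}\cup[\mu,1]$, with mean $\mu-\delta/\sqrt N$ and variance tending to $\sigma^2>0$. Let $\mathcal W$ be standard Brownian motion, and define $c_1,\ldots,c_K$ by $\P\{\exists l\le k:\mathcal W(\tau_l)>c_l\}=\alpha_k$. Then the probability of acceptance by stage $k$ tends to
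\[
\P\{\exists l\le k:\mathcal W(\tau_l)+\delta\tau_l/\sigma>c_l\}.
\]
\end{theorem}

\begin{proof}
(a) For every queue, $\P\{\exists l\le k:Z_{r_l-1}>n_l\}\le\alpha_k$. If $r_k>r_{k-1}$, this follows from the minimality of $r_k$. Otherwise stage $k$ adds nothing to the event, and it follows by induction. Apply Theorem \ref{reduction}.

(b) With probability arbitrarily close to $1$, for every $k$,
\[
S_{n_k}=\mu n_k+O(\sqrt N),\qquad \sum_{i\le n_k}T_i(T_i-\mu)=\sigma^2\tau_kN+o(N).
\]
We restrict to such samples. The estimates below are uniform over them and over the queues concerned. Put $y_k(r)=(\mu n_k-s_r)/(\sigma\sqrt N)$. We show by induction that a queue contained in the sample up to stage $k$ has $y_k(r_k)=c_k+o(1)$.

Take a queue contained up to stage $k-1$, and $r\ge r_{k-1}$ such that $x_1,\ldots,x_r$ occur among $T_1,\ldots,T_{n_k}$. If $y_k(r)$ is bounded, the taints left out have sum $O(\sqrt N)$. Hence
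\[
\mu\,\E(Z_r)=1+s_r,\qquad \mu^2\,\Var(Z_r)=\sum_{j=0}^rx_j(x_j-\mu)=\sigma^2\tau_kN+o(N).
\]
By the induction hypothesis, the corresponding formulas hold for $Z_{r_l-1}$, $l<k$. There are $O(N)$ steps, with uniformly bounded third moments. Lyapunov's theorem gives
\[
p_k(r)=\P\{\mathcal W(\tau_k)>y_k(r)\text{ or }\exists l<k:\mathcal W(\tau_l)>c_l\}+o(1).
\]
The main term is strictly decreasing in $y_k(r)$ and equals $\alpha_k$ at $c_k$. As $r$ increases from $r_{k-1}$, $p_k(r)$ increases, while $y_k(r)$ decreases from order $\sqrt N$ in steps $O(N^{-1/2})$. So for fixed $\eta>0$ and large $N$,
\[
y_k(r)\ge c_k+\eta\ \Rightarrow\ r<r_k,\qquad y_k(r)\le c_k-\eta\ \Rightarrow\ r\ge r_k .
\]
Applied to $r_k$ and $r_k-1$, this completes the induction.

Put $Y_l=(\mu n_l-S_{n_l})/(\sigma\sqrt N)$. If a queue is contained up to stage $k$, then $Y_l\le y_l(r_l)=c_l+o(1)$ for all $l\le k$. Conversely, suppose $Y_l\le c_l-\eta$ for all $l\le k$. The second implication then shows, stage by stage, that the sample contains the queue that lists its nonzero taints in order of observation. Since $(Y_l)_l$ converges in law to $(\mathcal W(\tau_l)+\delta\tau_l/\sigma)_l$, the claim follows.
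\end{proof}

\section{Application in audit sampling}\label{audit}

\subsubsection*{Extending a sample}

Take $\mu=0.05$, as in \cite{He}. An auditor examines $105$ monetary units and accepts if the taints add up to at most $1$. Otherwise the sample is extended to $210$ units, and the report is accepted if the total is at most $4$. The Bernoulli risk is $0.0299+0.0114=0.0413$.

By Corollary \ref{rounding}, this is the exact worst-case risk over all populations with taints in $[0,1]$ and mean taint at least $0.05$, when units are drawn independently and taints below $0.05$ are rounded. Adding the bounds of Bentkus for the two stages gives $0.133$. If the taints are multiples of $1/M$ for some $M\le1/\mu$, no rounding is needed.

The plan must be fixed in advance. The auditor may stop without accepting at any time, since this only lowers the risk. The Bernoulli risk must, however, be calculated without such stops.

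\subsubsection*{Fractional acceptance numbers}

The table of \cite{AICPA} discussed in \cite{He} accepts a total taint of at most $a$ in $n$ units when $\P\{\Gamma(1+a)>n\mu\}\le\alpha$. In the example there, $\mu=\alpha=0.05$, $n=162$ and $a=3.24$. By Theorem \ref{poisson} this rule has its stated risk or less, for every distribution of taints on $[0,1]$ and every $\alpha\le0.12$, if the number of units is drawn from the Poisson distribution with mean $n$.

The theorem also shows how to provide for extensions of such a sample. With independent Poisson stage sizes and expected cumulative sizes $n_k$, the risk is at most
\[
\P\{\exists k:\Gamma(1+a_k)>n_k\mu\},
\]
whenever this probability is at most $0.12$. For integer acceptance numbers this bound cannot be lowered.

\begin{thebibliography}{99}
\bibitem{AICPA} American Institute of Certified Public Accountants, \emph{Audit Guide: Audit Sampling}, Appendix C.
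\bibitem{B} V. Bentkus, On Hoeffding's inequalities, \emph{Ann. Probab.} 32 (2004), 1650--1673.
\bibitem{BDHP} M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman, Inequalities for linear combinations of gamma random variables, \emph{Canad. J. Statist.} 15 (1987), 387--395.
\bibitem{E} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, \emph{Math. Scand.} 53 (1983), 281--301.
\bibitem{G} N. Gaffke, Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable, \emph{Math. Methods Statist.} 14 (2005), 451--467.
\bibitem{He} H. Hendriks, Test martingales for bounded random variables, arXiv preprint, September 2021.
\bibitem{Ho} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.
\bibitem{HRMS} S. R. Howard, A. Ramdas, J. McAuliffe and J. Sekhon, Time-uniform Chernoff bounds via nonnegative supermartingales, \emph{Probab. Surv.} 17 (2020), 257--317.
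\bibitem{LD} K. K. G. Lan and D. L. DeMets, Discrete sequential boundaries for clinical trials, \emph{Biometrika} 70 (1983), 659--663.
\bibitem{MR} D. Martinez-Taboada and A. Ramdas, Gaussian-efficient testing by betting on the mean of bounded data, arXiv:2608.21694 (2026).
\bibitem{Me} L. E. Meester, Extremal distributions for tail probabilities of sums of iid random variables on $[0,1]$, arXiv:0808.1669 (2008).
\bibitem{MRSWW} J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith, A triply efficient finite-sample confidence interval for bounded means, arXiv:2607.18661 (2026).
\bibitem{PV} G. Paouris and P. Valettas, A Gaussian small deviation inequality for convex functions, \emph{Ann. Probab.} 46 (2018), 1441--1454.
\bibitem{St} J. Storopoli, Sharp tail bounds for adapted sums in terms of their compensators, arXiv:2612.33035 (2026).
\bibitem{VT} N. Vlassis and P. S. Thomas, An exact distribution-free test for means of nonnegative random variables, arXiv:2607.08415 (2026).
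\bibitem{WSR} I. Waudby-Smith and A. Ramdas, Estimating means of bounded random variables by betting, \emph{J. R. Stat. Soc. Ser. B} 86 (2024), 1--27.
\bibitem{ZD} Y. Zhu and J. C. Duchi, Finite-sample nonparametric mean tests: Leave-one-out duality and asymptotic optimality, arXiv:2609.05360 (2026).
\end{thebibliography}
\end{document}
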